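# CLASSIFICATION OF SYMMETRIC MARKOV CHAINS AND IMPROPER PRIORS VIA MOMENTS OF THE INCREMENTS

Claude

*Autonomous unpublished manuscript*

An improper prior is strongly admissible when an associated symmetric (reversible) Markov chain is recurrent. Eaton, Hobert, Jones and Lai gave a test for recurrence based on three moments of the increments. We ask what the first $k$ moments determine once the symmetry of the chain is taken into account. Consider a nonnegative function of the state whose sublevel sets have finite measure. Suppose its increments have $k$ finite moments whose scale-free ratios converge at infinity. The limits define two Hankel matrices. If the first is not positive semidefinite, the chain is recurrent. If the second is not, the chain is transient. If both are positive semidefinite, then recurrence, transience, strong admissibility and its failure all occur with those limits. No tail condition on the jumps is needed, and both tests are false without symmetry. We also give integral tests that need no limits. In particular, Lamperti's transience test holds for symmetric chains with only two moments.

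**1. Introduction.** Suppose $X$ has distribution $P(\cdot|\theta)$, where $\theta\in\Theta$. Let $\nu$ be a $\sigma$-finite prior with a $\sigma$-finite marginal, so that a formal posterior $Q(\cdot|X)$ exists. The prior is *strongly admissible* if the posterior mean of every bounded function of $\theta$ is admissible under quadratic loss, up to $\nu$-null sets. Eaton [2] proved that this holds whenever the Markov chain with transition function

$$R(d\eta|\theta)=E_\theta\,Q(d\eta|X)\tag{1}$$

is recurrent.

To verify recurrence, Eaton, Hobert, Jones and Lai [4] choose a function $t:\Theta\to[0,\infty)$ and study moments of its increments,

$$\mu_j(\theta)=\int\bigl(t(\eta)-t(\theta)\bigr)^jR(d\eta|\theta),\tag{2}$$

averaged over the level sets of $t$. These are familiar quantities. The first is the bias of the posterior mean of $t$. The second is its mean squared error plus the expected posterior variance. The test in [4] is unusual in that it controls large jumps only through the signed moment $\mu_3$.

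Every chain of the form (1) is symmetric with respect to $\nu$, but the supermartingale proof in [4] makes no use of this. That suggests a question which does not seem to have been asked. *What do the first $k$ moments determine about a symmetric chain, and so about a prior?* We answer it completely when the limits

$$v_j=\lim_{t(\theta)\to\infty}\frac{\mu_j(\theta)}{t(\theta)^{j-2}\mu_2(\theta)},\qquad j=1,\dots,k,\tag{3}$$

exist and are finite, under the mild Assumption 2.1 below. The case of three moments shows the form of the answer.

EXAMPLE 1.1. Let $k=3$. A symmetric chain is transient if $v_1>1/2$, and for this the third moment need not exist. It is recurrent if $v_1\le0$, or if $0<v_1\le1/2$ and

$$v_3<\frac{(1-2v_1)(1+v_1)}{v_1}.$$

Every remaining value of $(v_1,v_3)$ arises from two models with improper priors, one strongly admissible and the other not. The setting of [4] is $v_3=0$, where the boundary is Lamperti's value $v_1=1/2$. When $v_3\neq0$, jumps comparable to the current state contribute to the moments.

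Moment criteria go back to Lamperti [7], who assumed bounded moments of order $2+\delta$. Kersting [6] treated growth models. Menshikov, Asymont and Iasnogorodskii [9] weakened the moment assumption and refined the critical boundary. Denisov, Korshunov and Wachtel [1] obtained tests modeled on those for diffusions, in terms of truncated moments and tail probabilities. Jumps of infinite variance with specified tails are studied in [5]. These results do not assume symmetry, and all of them restrict the large jumps. Shea and Jones [13] apply the test of [4] to further symmetric chains, with the same moment conditions. We know of no earlier moment test that uses symmetry in place of a tail condition.

The paper is arranged as follows. Section 2 fixes definitions and introduces the two matrices. Section 3 gives two criteria in which a Lyapunov function is replaced by a function of pairs of states. They draw on the cutset method of Nash-Williams [10] and the flow method of Lyons [8]. Section 4 contains the classification and the integral tests. Section 5 translates the classification into statements about strong admissibility. The chains that establish sharpness are built in the Appendix.

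**2. Background.**

2.1. *Recurrence and the Dirichlet form.* Let $\Theta$ be a Polish space, $\nu$ a $\sigma$-finite measure on it, and $R$ a Markov transition function. We call the chain *symmetric* if the measure

$$c(d\theta,d\eta)=\nu(d\theta)R(d\eta|\theta)$$

is symmetric. This is assumed throughout, except in Section 4.3.

A set $C$ is *proper* if $0<\nu(C)<\infty$. It is *locally recurrent* if the chain returns to $C$ with probability one from $\nu$-almost every point of $C$. We call the chain *recurrent* if every proper set is locally recurrent, and *transient* otherwise. Thus recurrence here is the local-$\nu$-recurrence of [2, 4]. Put

$$\Delta(h)=\tfrac12\int\bigl(h(\theta)-h(\eta)\bigr)^2\,dc,\qquad V(C)=\{h\in L_2(\nu): h\text{ bounded},\ h\ge I_C\}.$$

An estimator is *almost admissible* if any estimator whose risk is nowhere larger has the same risk $\nu$-almost everywhere. This is the notion used in the definition of strong admissibility. We rely on the following results of Eaton [2, 3]; see also [4, Section 2] and [13, Appendix A].

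THEOREM 2.1. (a) *A proper set $C$ is locally recurrent if and only if $\inf_{h\in V(C)}\Delta(h)=0$.*

(b) *The chain is recurrent if some sequence of locally recurrent proper sets increases to $\Theta$.*

(c) *If the chain (1) is recurrent, then $\nu$ is strongly admissible.*

2.2. *Moments and Hankel matrices.* Fix an integer $k\ge2$ and a measurable function $t:\Theta\to[0,\infty)$. We always write $x=t(\theta)$ and $y=t(\eta)$. The phrase "for large $x$" means for all $\theta$ with $t(\theta)$ sufficiently large.

ASSUMPTION 2.1. For every $r$, $\nu(t\le r)<\infty$ and $\nu(t>r)>0$. For large $x$, $\int y^kR(d\eta|\theta)<\infty$ and $\mu_2(\theta)>0$.

This assumption is in force from now on. If the finite limits (3) exist, we call $v=(v_1,\dots,v_k)$ the *profile* of the chain. Note that $v_2=1$. For any such vector, define

$$a_j=\sum_{i=0}^{j}(-1)^i\binom{j+i}{i}v_{j+1-i},\qquad j=0,\dots,k-1.\tag{4}$$

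Thus $a_0=v_1$, $a_1=v_2-2v_1$ and $a_2=v_3-3v_2+6v_1$. The two matrices are

$$A=(a_{i+j})_{0\le i,j\le (k-1)/2},\qquad B=(a_{i+j+1})_{0\le i,j\le (k-2)/2}.$$

Replacing each $v_j$ by $\mu_j(\theta)/x^j$ defines $a_j(\theta)$, $A(\theta)$ and $B(\theta)$. If the chain has profile $v$, then as $x\to\infty$,

$$\frac{x^2}{\mu_2(\theta)}A(\theta)\to A,\qquad \frac{x^2}{\mu_2(\theta)}B(\theta)\to B.\tag{5}$$

**3. A symmetrization argument.** In this section $m>0$, and $F$ is a measurable real function on $[m,\infty)\times[0,\infty)$. The usual Lyapunov method takes $F(x,y)=S(y)-S(x)$. Symmetry allows more freedom, because a loss on the move from $x$ to $y$ can be charged to the reverse move.

THEOREM 3.1. *Let $S:[m,\infty)\to(0,\infty)$ be continuous, increasing and unbounded, and let $K<\infty$. Suppose that, whenever $x\ge m$,*

- (R1) $F(x,y)\ge S(y)-S(x)$ *for* $y>x$;
- (R2) $F(x,y)+F(y,x)\ge0$ *for* $y\ge m$;
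- (R3) $F(x,y)\ge-KS(x)$ *for* $0\le y\le x$;
- (R4) $\int F(x,y)R(d\eta|\theta)\le0$.

*Then the chain is recurrent.*

PROOF. Fix $r>m$. The set $\{m\le x\le r\}$ has finite $c$-measure, and $F\ge-KS(r)$ on it. By (R4), $F$ is integrable there, with a nonpositive integral. The part with $m\le y\le r$ is nonnegative, by (R2) and the symmetry of $c$. Applying (R1) and (R3) to the other two parts gives

$$J(r):=\int_{m\le x\le r<y}\bigl(S(y)-S(x)\bigr)\,dc\le K\int_{y<m\le x\le r}S(x)\,dc.$$

Since $c(y<m)=\nu(t<m)<\infty$, the function $J$ is locally bounded. Dominated convergence shows that $J(r)=o(S(r))$ as $r\to\infty$.

Let $h_L=(1-S(t\vee m)/L)^+$. This function is bounded and belongs to $L_2(\nu)$. For $m\le x<y$,

$$\bigl(h_L(\theta)-h_L(\eta)\bigr)^2\le \frac{S(y)-S(x)}{L^2}\int I\{x\le r<y,\ S(r)\le L\}\,dS(r).$$

So the pairs with $x,y\ge m$ contribute at most

$$L^{-2}\int_{S(r)\le L}J(r)\,dS(r)=o(1)$$

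to $\Delta(h_L)$ as $L\to\infty$. The remaining pairs form a set of finite $c$-measure, and $h_L\to1$ pointwise. Their contribution therefore also tends to zero.

For each fixed large $r$, we have $2h_L\in V(\{t\le r\})$ once $L$ is large. Theorem 2.1(a) and (b) finish the proof. □

THEOREM 3.2. *Let $H:[m,\infty)\to[1,\infty)$ be strictly decreasing. Suppose that, whenever $x\ge m$,*

- (T1) $F(x,y)\le H(x)-H(y)$ *for* $y>x$;
- (T2) $F(x,y)+F(y,x)\le0$ *for* $y\ge m$;
- (T3) $F(x,y)<0$ *for* $0\le y<x$;
- (T4) $\int F(x,y)R(d\eta|\theta)\ge0$.

*Then the chain is transient.*

PROOF. Assumption 2.1 and symmetry give $c(y<x,\ x\ge m)>0$. The hypotheses remain true when $m$ is increased. After replacing $m$ by a larger rational number if necessary, we may therefore assume that $c(y<m\le x)>0$. By (T3), there is a proper set $C\subseteq\{t\ge m\}$ with

$$\kappa:=\int_{\theta\in C,\ y<m}|F(x,y)|\,dc>0.$$

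Take $h\in V(C)$, and put $G=h^2/H(t)$ on $\{t\ge m\}$. Then $G$ is $\nu$-integrable and $F\le H(m)$. By (T4), $G(\theta)F(x,y)$ is $c$-integrable on $\{x\ge m\}$, with a nonnegative integral.

The part with $y<m$ is at most $-\kappa/H(m)$. The part with $y=x$ is nonpositive by (T2). By symmetry, the rest is the integral over $\{m\le x<y\}$ of

$$G(\theta)F(x,y)+G(\eta)F(y,x)\le F^+(x,y)\bigl(G(\theta)-G(\eta)\bigr).\tag{6}$$

The inequality holds because (T2) and (T3) give $F(y,x)\le-F^+(x,y)$. The Cauchy–Schwarz inequality, in the form commonly used to prove discrete Hardy inequalities, gives

$$\frac{h(\theta)^2}{H(x)}\le\frac{h(\eta)^2}{H(y)}+\frac{(h(\theta)-h(\eta))^2}{H(x)-H(y)}.$$

Together with (T1), this shows that (6) is at most $(h(\theta)-h(\eta))^2$.

Adding the three parts, we obtain $\Delta(h)\ge\kappa/H(m)$ for all $h\in V(C)$. By Theorem 2.1(a), $C$ is not locally recurrent. □

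**4. Moment conditions for recurrence and transience.**

4.1. *The classification.* We state the main result first.

THEOREM 4.1. *Let $v\in\mathbb R^k$ with $v_2=1$. All chains below are symmetric and satisfy Assumption 2.1.*

(i) *If $A$ is not positive semidefinite, every chain with profile $v$ is recurrent.*

(ii) *If $B$ is not positive semidefinite, every chain with profile $v$ is transient.*

(iii) *If $A$ and $B$ are positive semidefinite, there are a recurrent chain and a transient chain with profile $v$, each with $\nu(\Theta)=\infty$. If $A$ and $B$ are positive definite, the two chains can be given the same $\Theta$, the same $t$, and the same functions $\mu_1,\dots,\mu_k$ for large $x$.*

For $k=2$, we have $A=(v_1)$ and $B=(1-2v_1)$. For $k=3$, $B$ is unchanged and

$$\det A=v_1v_3-(1-2v_1)(1+v_1).$$

This gives the regions in Example 1.1.

Part (iii) is proved in the Appendix. For the other two parts, let

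$$w(r)=r+\frac1r-2,\qquad \Phi_j(r)=\sum_{i=0}^j(-1)^i\binom{j+i}{i}(r-1)^{j+1-i}.$$

Then

$$a_j(\theta)=\int\Phi_j(y/x)\,R(d\eta|\theta).\tag{7}$$

LEMMA 4.1. *For all complex $r\ne0$, $\Phi_j(r)+\Phi_j(1/r)=w(r)^{j+1}$.*

PROOF. The Laurent polynomial $w^{j+1}$ is invariant under $r\mapsto1/r$ and vanishes at $r=1$. Hence it equals $\Phi(r)+\Phi(1/r)$ for a polynomial $\Phi$ with $\Phi(1)=0$. Put $d=r-1$. As $r\to\infty$,

$$\Phi(r)=w^{j+1}+O(1)=d^{j+1}(1+1/d)^{-j-1}+O(1)=\Phi_j(r)+O(1).$$

So $\Phi-\Phi_j$ is a bounded polynomial that vanishes at $1$. □

For a real polynomial $q(w)=\sum q_jw^j$, let $\Phi_q=\sum q_j\Phi_j$. Lemma 4.1 gives

$$\Phi_q(r)+\Phi_q(1/r)=w\,q(w),\qquad w=w(r).\tag{8}$$

Now $w(r)\ge0$ for $r>0$, while $w(r)\in[-4,0]$ on the unit circle. The next lemma uses this change of sign to tell the two matrices apart.

LEMMA 4.2. *Let $\pi$ be a nonzero real polynomial.*

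(a) *If $q=\pi^2$, then $\Phi_q<0$ on $[0,1)$. Moreover, there is $\varepsilon>0$ with $\Phi_q(r)\ge\varepsilon\log r$ for all $r\ge1$.*

(b) *If $q=w\pi^2$, then $\Phi_q>0$ on $[0,1)$.*

PROOF. For $|\zeta|=1$, (8) gives $2\operatorname{Re}\Phi_q(\zeta)=wq(w)$ with $w\in[-4,0]$. This is nonpositive in case (a) and nonnegative in case (b), and it is not identically zero. Since $\operatorname{Re}\Phi_q$ is harmonic, it has the corresponding strict sign in the open unit disc. This proves both sign assertions.

In case (a), Harnack's inequality gives $-\Phi_q(r)\ge\frac12|\Phi_q(0)|(1-r)$ on $[0,1]$. So for $r>1$, (8) yields

$$\Phi_q(r)\ge-\Phi_q(1/r)\ge\tfrac12|\Phi_q(0)|(1-1/r).$$

This gives the logarithmic bound on bounded intervals. The bound also holds at infinity, because $\Phi_q$ is a nonconstant polynomial that is positive on $(1,\infty)$. □

In view of (5), parts (i) and (ii) of Theorem 4.1 follow from the next result, which does not assume that any limit exists.

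THEOREM 4.2. *Let $\xi$ be a fixed nonzero vector of the appropriate length.*

(i) *If $\xi^TA(\theta)\xi\le0$ for large $x$, the chain is recurrent.*

(ii) *If, for some $\varepsilon>0$, $\xi^TB(\theta)\xi\le-\varepsilon\mu_2(\theta)/x^2$ for large $x$, the chain is transient.*

PROOF. Let $\pi(w)=\sum\xi_iw^i$, and take $m\ge2$ large.

(i) Put $q=\pi^2$, $F(x,y)=\Phi_q(y/x)$ and $S(x)=\varepsilon\log x$, with $\varepsilon$ as in Lemma 4.2(a). That lemma gives (R1), and (8) gives (R2). Condition (R3) holds because $\Phi_q$ is bounded on $[0,1]$. By (7), the integral in (R4) equals $\xi^TA(\theta)\xi$. Theorem 3.1 applies.

(ii) Put $q=w\pi^2$ and $\Psi(r)=\Phi_q(r)+\varepsilon(r-1)^2$. By (7) and the hypothesis,

$$\int\Psi(y/x)R(d\eta|\theta)\le0\qquad\text{for }x\ge m.$$

By Lemma 4.2(b) and (8), there is $K<\infty$ such that

$$0<\Psi(r)\le K(1-r)\quad(0\le r<1),\qquad \Psi(r)+\Psi(1/r)\ge\varepsilon(r-1)^2\quad(r\ge1).$$

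Let $\delta=\min(1,\varepsilon/K)$, and define

$$F(x,y)=-\frac{\delta}{K}\,x^{-\delta}\,\Psi(y/x),\qquad H(x)=1+x^{-\delta}.$$

Conditions (T3) and (T4) are immediate. For $r=y/x\ge1$, we have

$$\delta(1-1/r)\le1-r^{-\delta}\le\delta(r-1).$$

The right-hand inequality gives

$$\Psi(r)+r^{-\delta}\Psi(1/r)\ge\varepsilon(r-1)^2-(1-r^{-\delta})K(1-1/r)\ge(\varepsilon-K\delta)(r-1)^2\ge0,$$

which is (T2). The left-hand inequality gives

$$-\Psi(r)\le\Psi(1/r)\le K(1-1/r)\le\frac K\delta(1-r^{-\delta}),$$

which is (T1). Theorem 3.2 applies. □

4.2. *Integral tests.* The profile $(1/2,1,0,\dots,0)$ falls under Theorem 4.1(iii). This is Lamperti's critical case, which calls for a finer test.

A diffusion with drift $\mu_1$ and variance $\mu_2$ has a scale density $g$ satisfying $g\mu_1+\frac12g'\mu_2=0$, and its type depends on whether $\int^\infty g$ converges. For symmetric chains, the corresponding inequalities hold with no remainder term, provided that Taylor coefficients are replaced by Padé coefficients. With $n=k-1$, define

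$$\mathcal L_kg(\theta)=\sum_{i=0}^{n}\binom ni\frac{(2n-i)!}{(2n)!}\,g^{(i)}(x)\,\mu_{i+1}(\theta).$$

For example,

$$\mathcal L_2g=g\mu_1+\tfrac12g'\mu_2,\qquad \mathcal L_3g=g\mu_1+\tfrac12g'\mu_2+\tfrac1{12}g''\mu_3.$$

THEOREM 4.3. *Let $g$ be a nonzero completely monotone function on $(0,\infty)$.*

(i) *If $k$ is odd, $\int_1^\infty g=\infty$, and $\mathcal L_kg\le0$ for large $x$, the chain is recurrent.*

(ii) *If $k$ is even, $\int_1^\infty g<\infty$, and $\mathcal L_kg\ge0$ for large $x$, the chain is transient.*

PROOF. By Bernstein's theorem [12], $g(x)=\int e^{-sx}\lambda(ds)$ for a measure $\lambda$ on $[0,\infty)$. We use the classical integral form of the Padé numerator of the exponential function,

$$N(\zeta)=\frac1{(2n)!}\int_0^\infty\tau^n(\tau+\zeta)^ne^{-\tau}d\tau=\sum_{i=0}^n\binom ni\frac{(2n-i)!}{(2n)!}\zeta^i.$$

A change of variable gives

$$e^\zeta N(-\zeta)-N(\zeta)=\frac1{(2n)!}\int_{-\zeta}^0\tau^n(\tau+\zeta)^ne^{-\tau}d\tau,\tag{9}$$

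which has the sign of $(-1)^n$ when $\zeta>0$. With $d=y-x$, put

$$F(x,y)=d\int e^{-sx}N(-sd)\,\lambda(ds).$$

Then $\int F(x,y)R(d\eta|\theta)=\mathcal L_kg(\theta)$. For $y>x$,

$$F(x,y)+F(y,x)=d\int e^{-sx}\bigl[N(-sd)-e^{-sd}N(sd)\bigr]\lambda(ds).$$

So (9) gives (R2) when $k$ is odd and (T2) when $k$ is even. Take $m$ large.

(i) Here $n$ is even, so $N$ is a positive polynomial on $\mathbb R$, and $N\ge\varepsilon$ for some $\varepsilon>0$. Let $S(x)=\varepsilon\int_{m/4}^xg$. For $y>x$,

$$F(x,y)\ge\varepsilon d\,g(x)\ge S(y)-S(x),$$

which is (R1). On $[0,\infty)$, $N$ is increasing and $N(\zeta)\le Ke^{\zeta/2}$ for some $K$. Hence $|F(x,y)|\le Kx\,g(x/2)$ for $y\le x$. Since $S(x)\ge\varepsilon x\,g(x/2)/4$ for $x\ge m$, (R3) follows. Apply Theorem 3.1.

(ii) Condition (T3) holds because $N>0$ on $[0,\infty)$. Integrability of $g$ at infinity gives $\lambda(\{0\})=0$. By (9), there is $K$ such that

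$$N(-\zeta)\le e^{-\zeta}N(\zeta)\le K(1-e^{-\zeta})/\zeta\qquad\text{for }\zeta>0.$$

Therefore $F(x,y)\le K\int_x^yg$ for $y>x$. This is (T1) with $H(x)=1+K\int_x^\infty g$. Apply Theorem 3.2. □

COROLLARY 4.1. (i) *Let $k=2$. The chain is transient if, for some $\kappa>1$ and for large $x$,*

$$2x\mu_1\ge\Bigl(1+\frac{\kappa}{\log x}\Bigr)\mu_2.$$

(ii) *Let $k=3$. The chain is recurrent if $\mu_3^+=o(x\mu_2)$ and, for some $\kappa<1$ and for large $x$,*

$$2x\mu_1+\frac{\mu_3^+}{3x}\le\Bigl(1+\frac\kappa{\log x}\Bigr)\mu_2.$$

PROOF. For $\alpha>0$, the function $g(x)=x^{-1}(\log(1+x))^{-\alpha}$ is completely monotone, by the product and composition rules in [12]. It is integrable at infinity exactly when $\alpha>1$.

For (i), take $\alpha=\kappa$ and note that $-xg'/g\le1+\kappa/\log x$ for $x>1$.

For (ii), take $\alpha=1$. Then

$$-xg'/g=1+\frac{1+o(1)}{\log x},\qquad x^2g''/g=2+O(1/\log x).$$

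Substituting these into $2x\mathcal L_3g/g$ shows that it is negative for large $x$. □

REMARK 4.1. Part (i) is Lamperti's transience test with its logarithmic refinement, and it assumes nothing about the jumps beyond a finite second moment at each state. The moment hypotheses of [4, Theorem 4.4] imply those of part (ii). The threshold $\kappa=1$ cannot be moved in either part. Indeed, the birth and death chain with upward probability $\frac12+\frac1{4x}(1+\kappa/\log x)$ is recurrent exactly when $\kappa\le1$.

4.3. *The role of symmetry.* Neither test in Theorem 4.1 holds for general chains.

EXAMPLE 4.1. From $x=2^n$, move to $1$ with probability $1/(n+2)$, and to $2x$ otherwise. Then $v_j=1$ for every $j$, so $a_1=-1$ and $B$ is not positive semidefinite. Yet the chain returns to $1$ with probability one, because $\prod_n(1-1/(n+2))=0$.

EXAMPLE 4.2. From $x>0$, move to $2x$ with probability $2/15$, and to $0.9x$ otherwise. Then $a_2(\theta)=(8-8.203)/15<0$, so $A$ is not positive semidefinite when $k=3$. Yet the chain tends to infinity almost surely, because $2^2(0.9)^{13}>1$.

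**5. Strongly admissible priors.** Transience of (1) does not by itself exhibit an inadmissible estimator. To show that the classification is also sharp for strong admissibility, we realize an arbitrary symmetric chain in a statistical model.

PROPOSITION 5.1. *Given a symmetric chain, there are a model and a prior on $\Theta\times\{0,1\}$ whose chain (1) has moment functions $\mu_j/2$. The prior is strongly admissible if and only if the given chain is recurrent.*

PROOF. Let the prior be the product of $\nu$ and counting measure, and put $t(\theta,i)=t(\theta)$. When the parameter is $(\theta,i)$, observe $X=(X_0,X_1)$, where $X_i=\theta$ and $X_{1-i}\sim R(\cdot|\theta)$.

By symmetry, the marginal of $X$ is $2c$, and the posterior gives mass $1/2$ to each of $(X_0,0)$ and $(X_1,1)$. So the chain (1) stays put with probability $1/2$. Otherwise it moves to $(\eta,1-i)$ with $\eta\sim R(\cdot|\theta)$. This gives the assertion about moments.

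On functions that do not depend on $i$, the Dirichlet form of the new chain equals $\Delta$. If the given chain is recurrent, Theorem 2.1 therefore shows that the new chain is recurrent and the prior is strongly admissible.

Suppose instead that some proper set $C$ is not locally recurrent. Let $f(\theta)$ be one plus the probability that the given chain, started at $\theta$, is in $C$ at some time $n\ge0$. Then $\int f\,dR(\cdot|\theta)\le f(\theta)$ for all $\theta$, with strict inequality on a subset of $C$ of positive measure.

Consider estimating $\phi(\theta,i)=i$. The posterior mean is $1/2$, with risk $1/4$. For either value of $i$, the estimator $f(X_1)/(f(X_0)+f(X_1))$ has risk

$$\int\Bigl(\frac{f(\eta)}{f(\theta)+f(\eta)}\Bigr)^2R(d\eta|\theta)\le\int\frac{f(\eta)}{4f(\theta)}R(d\eta|\theta)\le\frac14.$$

The last inequality is strict on a set of positive measure. So the posterior mean is not almost admissible. □

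THEOREM 5.1. *Let $v$ be the profile of at least one symmetric chain. The following are equivalent:*

(a) *$A$ is not positive semidefinite.*

(b) *In every model, every prior whose chain (1) has profile $v$, for some $t$ satisfying Assumption 2.1, is strongly admissible.*

*If $A$ and $B$ are positive semidefinite, then $v$ arises from two models with improper priors, one strongly admissible and the other not. If $A$ and $B$ are positive definite, the two can have the same moment functions for large $x$.*

PROOF. Theorems 4.1(i) and 2.1(c) show that (a) implies (b).

Suppose $A$ is positive semidefinite. If $B$ is also positive semidefinite, Theorem 4.1(iii) supplies a transient chain with profile $v$. If it is not, any chain with profile $v$ is transient by Theorem 4.1(ii). In both cases, Proposition 5.1 shows that (b) fails.

The last two assertions follow by applying Proposition 5.1 to the two chains of Theorem 4.1(iii). □

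REMARK 5.1. The reduced chain of [4, Section 3] is itself symmetric, and its recurrence implies that of (1) by [4, Theorem 3.4]. So our recurrence tests need only be checked for moments averaged over the level sets of $t$. The transience tests must be checked for the original chain.

A proper prior always has a recurrent chain, since $\Delta(1)=0$. Corollary 4.1(i) therefore limits the upward bias of a posterior mean in any model. Under Assumption 2.1 with $k=2$, every proper prior, and every improper prior with a recurrent chain, satisfies

$$\liminf_{x\to\infty}\Bigl(\frac{2x\mu_1(\theta)}{\mu_2(\theta)}-1\Bigr)\log x\le1.$$

EXAMPLE 5.1. As an illustration, take the main example of [4]. Let $X\sim N_p(\theta,I_p)$ with $p\ge3$, let $t=\|\theta\|^2$, and let the prior density be $g_0(\theta)=(a+\|\theta\|^2)^{-b}$ with $a>0$ and $b\ge0$. Taylor's theorem gives, uniformly in $X$ and $z$,

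$$\frac{g_0(X+z)}{g_0(X)}=1-\frac{2b\,X^Tz}{a+\|X\|^2}+O\Bigl(\frac{(1+\|z\|)^{2b+4}}{1+\|X\|^2}\Bigr).$$

It follows that the posterior mean of $t$ is $\|X\|^2+p-4b+O(1/(1+\|X\|))$. It also follows that the moments of the step $\eta-\theta$ converge to those of $N_p(0,2I_p)$. Hence

$$\mu_1\to2p-4b,\qquad \mu_2\sim8x,\qquad v_1=\frac{p-2b}{4}.$$

By Theorem 4.1(ii), the chain is transient when $b<p/2-1$. So the interval $[p/2-1,p/2]$ obtained in [4] contains every improper prior of this form that has a recurrent chain.

## APPENDIX: CHAINS WITH A PRESCRIBED PROFILE

We prove Theorem 4.1(iii). Assume that $A$ and $B$ are positive semidefinite. Write $\mathbf a=(a_0,\dots,a_{k-1})$, and let $\mathcal K$ be the convex cone generated by the vectors $(w,w^2,\dots,w^k)$ with $w>0$. The first step is standard in the Stieltjes moment problem.

PROPOSITION A.1. *The vector $\mathbf a$ lies in the closure of $\mathcal K$. If $A$ and $B$ are positive definite, it lies in the interior of $\mathcal K$.*

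PROOF. If the first assertion fails, separation gives a polynomial $q$ of degree at most $k-1$ with $q\ge0$ on $[0,\infty)$ and $\sum q_ja_j<0$. Such a polynomial is a sum of polynomials of the forms $\pi^2$ and $w\pi^2$, each of degree at most $k-1$ [11, Part VI]. This contradicts semidefiniteness.

The second assertion follows because positive definiteness is an open condition, and a convex set in $\mathbb R^k$ has the same interior as its closure. □

All our chains have state space $[0,\infty)$, with $t(u)=e^u$. They are built from weights $b(u,z)\ge0$, where $z>0$ ranges over a countable set and $b(u,z)=0$ for $u<0$. Choose a function

$$n(u)\ge\sum_z\bigl[b(u,z)+b(u-z,z)\bigr].\tag{10}$$

From $u$, the chain moves to $u+z$ with probability $b(u,z)/n(u)$ and to $u-z$ with probability $b(u-z,z)/n(u)$. Otherwise it stays put. This chain is symmetric with respect to $\nu(du)=n(u)\,du$, and

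$$\Delta(h)=\int_0^\infty\sum_zb(u,z)\bigl(h(u+z)-h(u)\bigr)^2du,\tag{11}$$

$$n(u)\,a_j(u)=\sum_z\bigl[b(u,z)\Phi_j(e^z)+b(u-z,z)\Phi_j(e^{-z})\bigr].\tag{12}$$

In the constructions below, $n$ is positive and locally bounded, and only finitely many $z$ occur on each bounded range of $u$. Assumption 2.1 is then clear.

PROPOSITION A.2. (a) *If $\sum_zb(u,z)z^2$ is bounded in $u$, the chain is recurrent.*

(b) *If $b(u,1)\ge\varepsilon(1+u)^{7/4}$ for some $\varepsilon>0$ and all $u\ge0$, the chain is transient.*

PROOF. (a) For $h_L=(1-u/L)^+$, (11) gives $\Delta(h_L)=O(1/L)$. Apply Theorem 2.1 to the sets $[0,r]$.

(b) Let $h\in V([0,1])$. Since $n\ge\varepsilon$, we have $h(u+i)\to0$ as $i\to\infty$ for almost every $u\in[0,1]$. For such $u$, the Cauchy–Schwarz inequality gives

$$1\le\sum_{i\ge0}b(u+i,1)\bigl(h(u+i+1)-h(u+i)\bigr)^2\cdot\sum_{i\ge0}\frac1{\varepsilon(1+i)^{7/4}}.$$

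Integrating over $u\in[0,1]$ bounds $\Delta(h)$ away from zero. □

*The semidefinite case.* By Proposition A.1, there are finitely supported functions $\gamma_s:(0,\infty)\to[0,\infty)$, for $s=0,1,\dots$, with

$$\sum_z\gamma_s(z)\,w(e^z)^{j+1}\to a_j\qquad(0\le j\le k-1).\tag{13}$$

Adding $1/(s+1)$ to $\gamma_s(1)$ preserves (13), so assume that $\gamma_s(1)\ge1/(s+1)$.

Let $Z_s$ be the union of the supports of $\gamma_0,\dots,\gamma_{s+1}$. Choose a nondecreasing sequence $M_s\ge1$ that bounds the cardinality of $Z_s$, the elements of $Z_s$, and the values of $\gamma_0,\dots,\gamma_{s+1}$. Put

$$\ell_s=(s+1)^4M_{s+1}^3,\qquad U_0=0,\qquad U_{s+1}=U_s+\ell_s.$$

Let $\gamma(u,z)$ interpolate linearly between $\gamma_s(z)$ at $u=U_s$ and $\gamma_{s+1}(z)$ at $u=U_{s+1}$. For $\beta=0$ or $\beta=2$, take

$$b(u,z)=(1+u)^\beta\gamma(u,z),$$

with equality in (10).

Suppose $u\in[U_s,U_{s+1}]$ with $s\ge1$. Only $z\in Z_s$ contribute to (12), and these satisfy $u-z\ge U_{s-1}$. For such $z$,

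$$|\gamma(u-z,z)-\gamma(u,z)|\le\frac{M_s^2}{\ell_{s-1}},\qquad 0\le1-\Bigl(\frac{1+u-z}{1+u}\Bigr)^\beta\le\frac{2M_s}{\ell_{s-1}}.$$

Therefore

$$\sum_z\Bigl|\frac{b(u-z,z)}{(1+u)^\beta}-\gamma(u,z)\Bigr|\le\frac{3M_s^3}{\ell_{s-1}}=\frac3{s^4}.$$

Each $\Phi_j$ is bounded on $[0,1]$. So (12), Lemma 4.1 and (13) give

$$\frac{n(u)\,a_j(u)}{(1+u)^\beta}=\sum_z\gamma(u,z)\,w(e^z)^{j+1}+O(s^{-4})\to a_j.$$

The triangular relation (4) is invertible, so $n(u)(1+u)^{-\beta}\mu_j(u)/t(u)^j\to v_j$. Since $v_2=1$, both chains have profile $v$.

On $[U_s,U_{s+1}]$ we have $u\ge s^4$, and hence

$$\gamma(u,1)\ge\frac1{s+2}\ge\tfrac13(1+u)^{-1/4}.$$

Thus $\nu$ is infinite for both values of $\beta$. When $\beta=2$, Proposition A.2(b) gives transience. When $\beta=0$, Proposition A.2(a) gives recurrence, because $z^2\le w(e^z)$ and the sums in (13) with $j=0$ are bounded.

*The definite case.* Now $\mathbf a$ is interior to $\mathcal K$. So it remains in $\mathcal K$ after we subtract a small multiple of the $k$ generators with $w=w(e^z)$, $z=1,\dots,k$. Consequently, when $\beta=0$, the equations

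$$\sum_z\gamma(z)\bigl[\Phi_j(e^z)+e^{-\beta z}\Phi_j(e^{-z})\bigr]=a_j,\qquad 0\le j\le k-1,\tag{14}$$

have a finitely supported solution $\gamma\ge0$ that is positive at $z=1,\dots,k$.

At $\beta=0$, the coefficients of these $k$ weights form the invertible matrix $(w(e^z)^{j+1})$. By adjusting only these weights, we obtain a solution of the same kind for some small $\beta>0$.

For each of the two values of $\beta$, take $b(u,z)=e^{\beta u}\gamma(z)$ and $n(u)=De^{\beta u}$. Here $D$ is a single constant, large enough for (10) to hold in both cases. By (12) and (14), both chains have

$$\mu_j(u)=v_j\,t(u)^j/D,\qquad j=1,\dots,k,$$

for all large $u$. Both have infinite $\nu$. By Proposition A.2, the chain with $\beta=0$ is recurrent and the chain with $\beta>0$ is transient. This completes the proof of Theorem 4.1. □
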